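# ADDITIVE LIPSCHITZ BANDITS: THE TRADEOFF BETWEEN SPACE AND REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lipschitz bandits can be solved with optimal regret in $O(\log T)$ bits, because whatever is forgotten can be sampled again. We show that this fails once the reward is an average of Lipschitz functions of lower-dimensional projections, and we determine the price of limited memory. For arms in $[0,1]^d$ and $k$ projections of dimension $r=d/2$, the minimax regret with $S\gtrsim\log T$ bits is
$$T^{\frac{r+1}{r+2}}+T^{\frac{d+1}{d+2}}S^{-\frac1{d+2}},$$
up to a factor $T^{O(1/\sqrt k)}$. As $k$ grows, the additive structure becomes worthless to a logarithmic-space algorithm, and using it fully takes about $T^{r/(r+2)}$ bits. The lower bound holds in a stationary environment without contexts, for algorithms that may pull any arm at any time. Its proof also gives a nearly quadratic, nearly tight time–space tradeoff for an explicit decision problem, against unrestricted branching programs with noisy queries.

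## 1 INTRODUCTION

A bandit algorithm repeatedly chooses an arm and observes a noisy reward. When the arms form a continuum, learning depends on assumptions about the reward function. A Lipschitz condition on $[0,1]^d$ gives regret of order $T^{\frac{d+1}{d+2}}$ (Kleinberg, 2004; Kleinberg et al., 2008). A standard way to improve this exponent is to assume that the reward is a sum of functions of low-dimensional projections (Friedman & Stuetzle, 1981; Kandasamy et al., 2015; Rolland et al., 2018). One pull then carries information about distant arms.

Zhu & Huang (2025) showed that the Lipschitz condition can be exploited with almost no memory. Their algorithm Log-Li has optimal regret, up to logarithms, with $O(\log T)$ bits. Their matching lower bound counts the bits needed to name a good arm. They suggest carrying these principles to other bandit problems.

One might expect the phenomenon to be general, since a stationary environment acts as a read-only memory that can always be consulted again. Indeed, the polynomial space lower bounds obtained since then restrict the algorithm to few batches (Huang et al., 2026; Lyu & Huang, 2026). This leaves the following question:

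*If an algorithm can resample anything it has forgotten, how much of a problem's structure can it exploit with $S$ bits?*

The obstacle is that such an algorithm is a general branching program. It has random access to its input and produces one short output. With noiseless queries, the known time lower bounds for explicit decision problems in this model are barely superlinear (Ajtai, 2005; Beame et al., 2003). We show that sampling noise permits nearly quadratic bounds, and we use them to answer the question for an additive Lipschitz class.

### 1.1 Problem Definitions and Preliminaries

Fix $r\ge1$ and let $d=2r$. An arm is a pair $x=(u,v)\in[0,1]^r\times[0,1]^r$. For $k\ge2$, define
$$\pi_j(u,v)=\Big(1-\frac j{k-1}\Big)u+\frac j{k-1}v,\qquad j=0,\dots,k-1.$$

**Definition 1.** *The class $\mathcal F_k$ consists of the functions*
$$\mu(x)=\frac1k\sum_{j=0}^{k-1}g_j(\pi_j(x)),$$
*where each $g_j:[0,1]^r\to[-1,1]$ is 1-Lipschitz for $\|\cdot\|_\infty$.*

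An arm can be viewed as a linear schedule from $u$ to $v$ over $k$ periods, each with its own unknown payoff. Every $\mu\in\mathcal F_k$ is 1-Lipschitz on $[0,1]^d$.

Pulling $x_t$ returns $y_t=\mu(x_t)+\xi_t$, with independent $\xi_t\sim N(0,1)$. Our upper bound holds for any 1-sub-Gaussian noise. The regret is $R(T)=\sum_{t\le T}(\mu^\star-\mu(x_t))$, where $\mu^\star=\max_x\mu(x)$.

We use the memory model of Huang et al. (2026), with no batch constraint.

**Definition 2.** *An $S$-bit algorithm has a random seed $\omega$ and states $M_t\in\{0,1\}^S$, with $M_0$ fixed. The arm $x_t$ is a function of $(t,\omega,M_{t-1})$, and $M_t$ is a measurable function of $(t,\omega,M_{t-1},y_t)$.*

The clock, the seed and all computation within a step are free. Let $R_k^*(T,S)$ be the infimum of $\sup_{\mu\in\mathcal F_k}\mathbb E R(T)$ over $S$-bit algorithms. Unspecified constants may depend on $r$.

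### 1.2 Main Results

Write
$$\Psi(T,S)=T^{\frac{r+1}{r+2}}+T^{\frac{d+1}{d+2}}S^{-\frac1{d+2}}.$$

**Space upper bounds.** We run the iterative deepening of Log-Li on tiles of arms whose size is matched to the memory.

**Theorem 1.** *There is a constant $C$ such that, for $T\ge4$, $2\le k\le T$ and $S\ge C\log T$,*
$$R_k^*(T,S)\le (k\log T)^C\,\Psi(T,S).$$

**Space lower bounds.** Our main result shows that no algorithm does substantially better.

**Theorem 2.** *There is a constant $C$ such that, for all $k\ge2$, $T\ge k^k$ and $S\ge1$,*
$$R_k^*(T,S)\ge T^{-C/\sqrt k}\,\Psi(T,S).$$

The exponents agree to any prescribed accuracy when $k$ is a large enough constant. If $k\to\infty$ with $k^k\le T$, then $R_k^*(T,S)=T^{o(1)}\Psi(T,S)$ for all $S\ge C\log T$. For arms in the plane, this reads:

| Memory | Minimax regret, up to $T^{o(1)}$ |
|---|---|
| $C\log T\le S\le T^{o(1)}$ | $T^{3/4}$, as for an arbitrary Lipschitz reward |
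| $S=T^\alpha$, $0<\alpha<1/3$ | $T^{(3-\alpha)/4}$ |
| $S\ge T^{1/3}$ | $T^{2/3}$, as with unlimited memory |

Thus Log-Li, which ignores additivity, has the best exponent available in logarithmic space. The unconstrained rate needs $T^{r/(r+2)-o(1)}$ bits, although a near-optimal arm can be named with $O(\log T)$.

**Time–space tradeoffs.** The proof applies beyond regret. In the *Heavy Progression* problem there are $n$ coins, and coin $i$ shows heads with unknown probability $\frac12+w_i$, where $w_i\in[0,\frac12]$. An algorithm flips coins of its choice, adaptively. With error probability at most $1/3$, it must distinguish two cases:

- some $k$-term arithmetic progression in $[n]$ has $\sum w_i\ge1/3$;
- every such progression has $\sum w_i\le1/20$.

**Theorem 3.** *For every $\eta>0$ there is a $k$ such that, for large $n$, any algorithm for Heavy Progression with $T$ flips and $S\ge1$ bits satisfies $TS\ge n^{2-\eta}$. Conversely, $O_k(n^2\log n/S)$ flips suffice whenever $C_k\log n\le S\le n$.*

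Theorem 3 uses biases that vary continuously, and it does not give a new bound for noiseless inputs.

### 1.3 Other Related Work

**Bandits under limited space.** Liau et al. (2018) and Zhu & Huang (2025) revisit discarded arms and compare them with one stored benchmark. Roy Chaudhuri & Kalyanakrishnan (2020) process arms in groups. Our algorithm combines these ideas with elimination by optimal design (Lattimore et al., 2020) and with tiling as in blocked matrix multiplication (Hong & Kung, 1981). The closest tradeoff is that of Lyu & Huang (2026), which disappears under full adaptivity. Streaming lower bounds (Agarwal et al., 2022) restrict revisits.

**Learning under limited space.** The lower bounds of Shamir (2014) and Raz (2016) concern samples that the learner does not choose. So do the nearly quadratic tradeoffs in the random-query model (Raz & Zhan, 2020; Garg et al., 2026). Marsden et al. (2022) allow chosen queries, with a memory bound polynomial in the length of one query.

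**Techniques.** Lemma 5 is a Gaussian analogue of the first- and second-level Fourier bounds for decision trees (O'Donnell & Servedio, 2007; Tal, 2020). Its martingale proof is in the spirit of Girish et al. (2023). Deducing high-order bounds from low-order ones is also a theme in the study of read-once programs (Chattopadhyay et al., 2018). Our new ingredients are Lemmas 6 and 7 and the recursion built on them, which allow unlimited rereading.

## 2 ALGORITHM

We first consider $K$ arms with means in $[-1,1]$, partitioned into $L$ known tiles. On each tile, $\mu$ is linear in known features $\psi(x)\in\mathbb R^p$. Put $\iota=\log(2KT)$.

We use the sparse form of the Kiefer–Wolfowitz theorem (Todd, 2016; see Lattimore et al., 2020). Every nonempty subset $X$ of a tile carries a distribution $\nu$, supported on $O(p\iota)$ arms, such that
$$\psi(x)^\top\big(\mathbb E_\nu\psi\psi^\top\big)^{-1}\psi(x)\le2p\qquad\text{for all }x\in X.$$
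The inverse is taken on the span of $\psi(X)$. Fix one such $\nu$ for each $X$.

The routine $\mathrm{Estimate}(X,h)$ pulls each support arm $\lceil\nu(x)n_h\rceil$ times, where $n_h=C_0p\iota4^h$ and $C_0$ is a large constant. It clips rewards to $[-4T,4T]$, rounds them to multiples of $T^{-2}$, and stores their sum for each support arm. These sums determine the least-squares estimate $\hat\mu$ on $X$.

**Algorithm 1: Round $m$, with comparison value $\tilde\mu^{m-1}$**

1. Set $\tilde\mu^m=-\infty$.
2. For each tile, let $X_1$ be the whole tile. For $h=1,\dots,m$, as long as $X_h\neq\emptyset$:
   - Compute $\hat\mu=\mathrm{Estimate}(X_h,h)$.
   - If $h<m$, set $X_{h+1}=\{x\in X_h:\hat\mu(x)+2^{-h}\ge\tilde\mu^{m-1}\}$.
   - If $h=m$, let $x$ maximize $\hat\mu$, and round $\hat\mu(x)-2^{-m}$ down to a multiple of $2^{-m}$. If the result exceeds $\tilde\mu^m$, store it as $\tilde\mu^m$ and store the arm $x$.
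3. Erase the sums for each tile before moving to the next.

**Algorithm 2: Tiled Log-Li**

1. Set $\tilde\mu^0=-1$ and $B=\max\{1,\lceil\log_2\sqrt{T/(Lp\iota)}\rceil\}$.
2. Run Algorithm 1 for $m=1,\dots,B$, and then play the stored arm. Stop as soon as $T$ steps have been used.

## 3 SPACE AND REGRET ANALYSIS

### 3.1 Space Analysis

**Lemma 1.** *Algorithm 2 uses $O(p\iota^3)$ bits. If all tiles are single arms, it uses $O(\iota)$ bits.*

*Proof.* The counters, two comparison values and one arm take $O(\iota)$ bits. For the current tile there are $O(\iota)$ depths, each with $O(p\iota)$ sums of $O(\iota)$ bits. The sets $X_h$ and their designs are functions of these data, so they need not be stored. For a single-arm tile, only the current sum is needed. □

### 3.2 Regret Analysis

**Lemma 2.** *Let $\mathcal E$ be the event that every completed call $\mathrm{Estimate}(X,h)$ has error at most $2^{-h}$ throughout $X$. Then $\mathbb P(\mathcal E)\ge1-1/T$.*

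*Proof.* Condition on the history before a call. Without clipping or rounding, $\hat\mu(x)=\sum_tw_ty_t$ is unbiased and $\sum_tw_t^2\le2p/n_h$. Its error exceeds $2^{-h-1}$ with probability at most $2e^{-C_0\iota/16}$. Rounding changes it by at most $T^{-2}\sqrt{2pT/n_h}\le2^{-h-1}$. Some reward is clipped with probability at most $2Te^{-9T^2/2}$. A union bound over arms and calls completes the proof. □

**Lemma 3.** *On $\mathcal E$, each completed round satisfies $\mu^\star-3\cdot2^{-m}\le\tilde\mu^m\le\mu(x)$, where $x$ is the stored arm. Every arm pulled at depth $h$ has gap at most $10\cdot2^{-h}$.*

*Proof.* We use induction on $m$, starting from $\mu^\star-3\le\tilde\mu^0\le\mu^\star$. Since $\tilde\mu^{m-1}\le\mu^\star$, an optimal arm survives to depth $m$, which gives the first claim. For $2\le h\le m$, every $x\in X_h$ has
$$\mu(x)\ge\tilde\mu^{m-1}-2\cdot2^{-(h-1)}\ge\mu^\star-10\cdot2^{-h}.$$
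For $h=1$, all gaps are at most 2. □

*Proof of Theorem 1.* On $\mathcal E$, round $m$ costs $\sum_{h\le m}O(Lp\iota4^h2^{-h})=O(Lp\iota2^m)$, and playing the stored arm costs at most $3T2^{-B}$. The expected regret is therefore $O(\sqrt{Lp\iota T})$. This bound is trivial when $T<Lp\iota$.

Now take the grid $\mathcal G_n=\{1/n,\dots,1\}^d$ with
$$n=\Big\lfloor\min\big\{T^{\frac1{r+2}},(TS)^{\frac1{d+2}}\big\}\Big\rfloor.$$
Restricting to the grid costs at most $T/n$. Divide it into $L\le(2n/w)^d$ boxes with at most $w\le n$ points per side. On a box, each $\pi_j$ takes at most $(kw)^r$ values. Hence $\mu$ is exactly linear there, with $p=k(kw)^r$.

Choose the largest $w$ for which the bound in Lemma 1 is at most $S$. If there is none, then $S=O(k^{r+1}\log^3T)$, and we use single-arm tiles with $p=1$. In both cases,
$$Lp\le(k\log T)^{O(1)}(n^r+n^d/S).$$
By the choice of $n$, both $\sqrt{n^rT}$ and $\sqrt{n^dT/S}$ are at most $T/n=O(\Psi(T,S))$. □

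## 4 SPACE LOWER BOUND

We hide one good arm in a random background by raising the $k$ function values that it uses. Raising a few of them looks like an ordinary fluctuation, so the algorithm must combine many. We will show that, for most locations of the good arm, the law of the memory responds almost additively to the $k$ changes. Each change alone has little effect, so the arm remains hidden.

### 4.1 Hard Case

Let $k^k\le T$ and $n\le T$, and put $\delta=1/((k-1)n)$. Each grid arm $x\in\mathcal G_n$ has $\pi_j(x)\in\delta\mathbb Z^r$. Define
$$U(x)=\{(j,\pi_j(x)):0\le j<k\},\qquad\mathcal U=\{U(x):x\in\mathcal G_n\},\qquad J=\bigcup_{U\in\mathcal U}U.$$
Any two projections determine $x$. Thus $|\mathcal U|=n^d$, and distinct members of $\mathcal U$ share at most one element. Each element of $J$ lies in at most $n^r$ members.

For $(j,c)\in J$ and any arm $x\in[0,1]^d$, let
$$\phi_{j,c}(x)=\frac1k\Big(1-\frac2\delta\|\pi_j(x)-c\|_\infty\Big)_+.$$
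For each $j$, at most one of these numbers is nonzero. So $\phi(x)$ has at most $k$ nonzero entries, and $\|\phi(x)\|_1\le1$. On the grid, $\phi(x)=\mathbf 1_{U(x)}/k$. We use the rewards
$$\mu_\theta(x)=\varepsilon\langle\phi(x),\theta\rangle,\qquad\theta\in\mathbb R^J,\tag{1}$$
with $\varepsilon=1/(2k^2n)$. The coordinates of $\theta$ are independent exponential variables of rate
$$\lambda=16\cdot2^r+\frac{16}k\ln(8T^{2d}).$$
The hard instance is $\mu_{\theta+\mathbf 1_U}$, with $U$ uniform in $\mathcal U$ and independent of $\theta$.

Call $\theta$ *flat* if $\langle\phi(x),\theta\rangle\le1/8$ for every arm $x$.

**Lemma 4.** *The vector $\theta$ is flat with probability at least $7/8$. If it is flat, then $\mu_{\theta+\mathbf 1_U}\in\mathcal F_k$ for every $U\in\mathcal U$.*

*Proof.* Cover the arm space by $\delta^{-d}\le T^{2d}$ cubes of side $\delta$. Each $\pi_j$ maps such a cube onto a cube of side $\delta$, so at most $2^rk$ features are nonzero somewhere on it. Since $\mathbb Ee^{\lambda\theta_i/2}=2$, the corresponding coordinates sum to more than $k/8$ with probability at most $2^{2^rk}e^{-\lambda k/16}\le1/(8T^{2d})$. This proves the first claim.

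If $\theta$ is flat, all coordinates of $\theta+\mathbf 1_U$ are at most $k/8+1\le k$. Each $g_j$ is then a sum of disjoint bumps of height at most $\varepsilon k\le1$ and slope at most $2\varepsilon k/\delta\le1$. □

The core of the proof is a general statement about the model (1). Fix the seed of an $S$-bit algorithm, and let $F^t(\theta)$ be the law of $M_t$ under $\mu_\theta$. From now on, $\|\cdot\|$ is the $\ell_1$ norm.

**Proposition 1.** *Consider (1) with any finite $J$, any $\varepsilon>0$, and any features with $\|\phi(x)\|\le1$. Let $\mathcal U$ be a family of $k$-subsets of $J$, any two sharing at most one element, with each element in at most $\Delta$ members. Let $\theta$ have independent exponential coordinates of rate $\lambda>0$. Take integers $H\ge1$ and $b\ge2$ with $k\ge H+2$ and $t\le b^H$. Set $q=2S+\log_2|J|$ and $\Lambda=q\varepsilon^2t$. Then*
$$\sum_{U\in\mathcal U}\mathbb E\|F^t(\theta+\mathbf 1_U)-F^t(\theta)\|\le2\Delta e^\lambda\sqrt\Lambda+1000(k+2)^{2H+3}e^{\lambda(H+2)}\,b\Lambda.$$

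The only property of the prior that we need follows by comparing densities. For every function $G\ge0$ and vector $s\ge0$,
$$\mathbb EG(\theta+s)\le e^{\lambda\|s\|}\,\mathbb EG(\theta).\tag{2}$$
Applying (2) to all $k$ coordinates would be too expensive. The proof only ever applies it to $H+2$ of them.

### 4.2 Smoothness of Short Summaries

Noise limits the total sensitivity of any short summary of the rewards.

**Lemma 5.** *Start the algorithm from a fixed state at a fixed time, and run it for $\ell$ steps. Let $Y$ be a function of the visited states with at most $4^S$ values, and let $p_y(\theta)=\mathbb P_\theta(Y=y)$. Each $p_y$ is smooth, and is either everywhere positive or identically zero. Omitting those that are zero, for every $\theta$,*
$$\sum_y\frac{\big(\sum_j|\partial_jp_y|\big)^2}{p_y}\le4q\varepsilon^2\ell,\qquad\sum_y\sum_{i,j}|\partial_i\partial_jp_y|\le4q\varepsilon^2\ell.$$

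*Proof.* Each $p_y$ is the integral of a product of Gaussian densities over a fixed set of reward sequences. This gives smoothness and the positivity claim.

Realize the noises as the unit increments of a Brownian motion $W$. Let $\phi_\tau$ be the feature vector in use at time $\tau$. Define
$$Z_\tau=\varepsilon\int_0^\tau\phi\,dW,\qquad Z=Z_\ell,\qquad\Sigma=\varepsilon^2\int_0^\ell\phi_\tau\phi_\tau^\top d\tau.$$
Differentiating the likelihood gives
$$\nabla p_y=\mathbb E[\mathbf 1_{Y=y}Z],\qquad\nabla^2p_y=\mathbb E[\mathbf 1_{Y=y}(ZZ^\top-\Sigma)].$$

For predictable $a$ and $q\ge2$, we use Zakai's (1967) inequality
$$\Big\|\int a\,dW\Big\|_{L^q}^2\le(q-1)\int\|a_\tau\|_{L^q}^2\,d\tau.$$
We also use that a maximum of $N$ variables has $L^q$ norm at most $N^{1/q}$ times the largest individual norm. Since $\|\phi_\tau\|\le1$, every fixed $\sigma\in[-1,1]^J$ satisfies
$$\|\langle\sigma,Z_\tau\rangle\|_{L^q}\le\varepsilon\sqrt{q\ell}.\tag{3}$$

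Let $\sigma^y$ be the sign vector of $\nabla p_y$. By Cauchy–Schwarz, the first sum in the lemma is at most
$$\mathbb E\langle\sigma^Y,Z\rangle^2\le(4^S)^{2/q}q\varepsilon^2\ell\le4q\varepsilon^2\ell.$$

Next, let $\sigma$ be a fixed symmetric matrix with entries in $[-1,1]$. Itô's formula gives
$$\langle\sigma,ZZ^\top-\Sigma\rangle=2\varepsilon\int_0^\ell\phi_\tau^\top\sigma Z_\tau\,dW_\tau.$$
The integrand has absolute value at most $\max_i|(\sigma Z_\tau)_i|$, whose $L^q$ norm is at most $|J|^{1/q}\varepsilon\sqrt{q\ell}$ by (3). The left side therefore has $L^q$ norm at most $2|J|^{1/q}q\varepsilon^2\ell$. Taking the maximum over the sign matrices of the Hessians $\nabla^2p_y$ bounds the second sum by $2(4^S|J|)^{1/q}q\varepsilon^2\ell=4q\varepsilon^2\ell$. □

### 4.3 From Pairs of Coordinates to Many

Fix $\theta$ and $U$. We regard functions on $\mathbb R^J$ as functions on the cube $[0,1]^U$ through $s\mapsto\theta+s$. For $V\subseteq U$, write $G_V=G(\mathbf 1_V)$ and $V+j=V\cup\{j\}$. Define the additive prediction of $G_U$ from $V$, and its error, by
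$$A_VG=G_V+\sum_{j\in U\setminus V}(G_{V+j}-G_V),\qquad N_VG=G_U-A_VG.$$

For $W\subseteq U$ and an unordered pair of distinct $i,j\in U\setminus W$, consider the square
$$Q(W;i,j)=\{\mathbf 1_W+ue_i+u'e_j:u,u'\in[0,1]\}.$$
For $|U\setminus V|\ge h+2$, let $\mathcal Q_h(V)$ be the set of these squares with $W\supseteq V$ and $|W\setminus V|\le h$. Let $\mathcal R_h(V)$ be their union. For $h\ge1$, it contains $\mathcal R_{h-1}(V)$ and every $\mathcal R_{h-1}(V+j)$.

For a scalar function $f$ and a symmetric family of functions $\gamma=(\gamma_{ij})$, write
$$\lfloor f\rfloor_{h,V}=\min_{\mathcal R_h(V)}f,\qquad\int_{h,V}\gamma=\sum_{Q(W;i,j)\in\mathcal Q_h(V)}\int_{Q(W;i,j)}\gamma_{ij}.$$

The next lemma will be applied to the probability of reaching one memory state. Up to a second-order error, this probability either varies by at most a factor of two or depends on a single coordinate.

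**Lemma 6.** *Let $f>0$ be smooth, let $\mathcal R=\mathcal R_h(V)$, and put*
$$\rho=\int_{h,V}\Big(|\partial_i\partial_jf|+\frac{|\partial_if\,\partial_jf|}{f}\Big).$$
*At least one of the following holds:*

*(a) $\max_{\mathcal R}f\le2\min_{\mathcal R}f$.*

*(b) For some $j\in U\setminus V$, every $s\in\mathcal R$ satisfies $|f(s)-f(\mathbf 1_V+s_je_j)|\le20k^2\rho$.*

*Proof.* By translating and replacing $U$ with $U\setminus V$, assume $V=\emptyset$. If $s$ is supported on $j_1,\dots,j_l$, then telescoping twice gives, for any smooth $G$,
$$G(s)-G(0)-\sum_a\big[G(s_{j_a}e_{j_a})-G(0)\big]=\sum_{a<a'}\int_0^{s_{j_a}}\!\!\int_0^{s_{j_{a'}}}\!\partial_{j_a}\partial_{j_{a'}}G\Big(\sum_{c<a}s_{j_c}e_{j_c}+ue_{j_a}+u'e_{j_{a'}}\Big)du'\,du.\tag{4}$$
For $s\in Q(W;i,j)$, list the elements of $W$ first. The rectangles in (4) then lie in distinct squares of $\mathcal Q_h(\emptyset)$. With $a_j(u)=f(ue_j)-f(0)$, we obtain
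$$\Big|f(s)-f(0)-\sum_ja_j(s_j)\Big|\le\rho\qquad(s\in\mathcal R).\tag{5}$$

Let $f^*=\max_{\mathcal R}f$ and $v_j=\max_u|a_j(u)|$. We claim that
$$v_iv_j\le\tfrac52f^*\rho\qquad(i\ne j).\tag{6}$$
On $Q(\emptyset;i,j)$ we have
$$|\partial_i\partial_j(f-f(0))^2|\le2f^*\big(|\partial_i\partial_jf|+|\partial_if\,\partial_jf|/f\big).$$
Put $a=a_i(u)$ and $a'=a_j(u')$, and write $f(ue_i+u'e_j)-f(0)=a+a'+z$, where $|z|\le\rho$. Integrating over $[0,u]\times[0,u']$ gives
$$|2aa'+z(2a+2a'+z)|=|(a+a'+z)^2-a^2-a'^2|\le2f^*\rho.$$
Each of $a$, $a'$ and $a+a'+z$ has absolute value at most $f^*$. Thus $|2a+2a'+z|\le3f^*$, and (6) follows.

Suppose (a) fails. If $\rho\ge f^*/8$, then (b) holds for any $j$. Otherwise, $f$ varies by more than $f^*/2$ on $\mathcal R$, so (5) gives $\sum_jv_j>f^*/8$. Choose $j$ with $v_j>f^*/(8k)$. By (6), $v_i\le20k\rho$ for all $i\ne j$, and (5) gives (b). □

We now bound the non-additivity created when a state reached with probability $f$ is followed by a transition law $P$.

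**Lemma 7.** *Let $h\ge1$, let $f>0$ be smooth, and let $P$ be a smooth function whose values are probability vectors. Define*
$$\gamma_{ij}(f,P)=|\partial_i\partial_jf|+\frac{|\partial_if\,\partial_jf|}f+f\|\partial_i\partial_jP\|+\|\partial_i\partial_j(fP)\|.$$
*Then $X=(A_Vf)P_U-A_V(fP)$ satisfies*
$$\|X\|\le2\lfloor f\rfloor_{h-1,V}\|N_VP\|+\sum_{j\in U\setminus V}\lfloor f\rfloor_{h-1,V+j}\|N_{V+j}P\|+121k^3\int_{h,V}\gamma(f,P).$$

*Proof.* Again assume $V=\emptyset$, and omit braces in subscripts. Let $\Gamma=\int_{h,\emptyset}\gamma(f,P)\ge\rho$. Write $D_{ij}G=G_{ij}-G_i-G_j+G_\emptyset$, which is the integral of $\partial_i\partial_jG$ over $Q(\emptyset;i,j)$. By definition,
$$X=f_\emptyset N_\emptyset P+\sum_j(f_j-f_\emptyset)(P_U-P_j).\tag{7}$$
We will also use $P_U-P_j=N_jP+\sum_{i\ne j}(P_{ij}-P_j)$.

*Case (a) of Lemma 6.* The product rule reads
$$D_{ij}(fP)=f_\emptyset D_{ij}P+(f_i-f_\emptyset)(P_{ij}-P_i)+(f_j-f_\emptyset)(P_{ij}-P_j)+(D_{ij}f)P_{ij}.$$
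Substituting in (7) gives
$$X=f_\emptyset N_\emptyset P+\sum_j(f_j-f_\emptyset)N_jP+\sum_{i<j}\big[D_{ij}(fP)-f_\emptyset D_{ij}P-(D_{ij}f)P_{ij}\big].$$
Here $f_\emptyset\le2\min_{\mathcal R}f$ and $|f_j-f_\emptyset|\le\min_{\mathcal R}f$. In particular, the last sum has norm at most $2\Gamma$, and the claim follows.

*Case (b), with coordinate $j$.* Put $\zeta=20k^2\Gamma$. In the sum in (7), the terms with index other than $j$ have total norm at most $2k\zeta$. The rest of (7) equals
$$f_jN_jP+\sum_{i\ne j}\big[f_j(P_{ij}-P_j)-f_\emptyset(P_i-P_\emptyset)\big].$$
Since $|f_{ij}-f_j|\le\zeta$ and $|f_i-f_\emptyset|\le\zeta$, each bracket is within $2\zeta$ of $D_{ij}(fP)$. Moreover, $f_j\le\lfloor f\rfloor_{h-1,j}+\zeta$ and $\|N_jP\|\le2k$. Hence
$$\|X\|\le\lfloor f\rfloor_{h-1,j}\|N_jP\|+\Gamma+6k\zeta,$$
which proves the claim. □

### 4.4 Proof of Proposition 1

Assume $t\ge1$. Split the steps $(0,t]$ recursively into at most $b$ consecutive intervals. The whole interval has level $H$, single steps have level 0, and each level partitions $(0,t]$. Let $P^I(\theta)$ be the transition matrix of the memory over an interval $I$.

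For $I=(t_0,t_1]$ at level $h$ and $V\subseteq U$ with $|V|\le H-h$, define
$$E_h(I,V)=\sum_m\lfloor F^{t_0}(m)\rfloor_{h,V}\,\|N_VP^I(m,\cdot)\|,\qquad E_h=\sum_{I\text{ at level }h}\ \max_{|V|\le H-h}E_h(I,V).$$
These quantities depend on $\theta$ and $U$. The minimum matters because an algorithm could detect a change of instance at time $t_0$. Taking the minimum lets us evaluate the past and the interval $I$ on the same instance. Since $M_0$ is fixed, $E_H=\|N_\emptyset F^t\|$.

**Step 1: a recursion.** Let $h\ge1$. Fix a starting state $m$ and put $G^c=P^{(t_0,c]}(m,\cdot)$. For a child $I'=(c,c']$ of $I$, we have $G^{c'}=G^cP^{I'}$, so
$$N_VG^{c'}=(N_VG^c)P^{I'}_U+\sum_{m'}\Big[\big(A_VG^c(m')\big)P^{I'}_U(m',\cdot)-A_V\big(G^c(m')P^{I'}(m',\cdot)\big)\Big].$$
Stochastic matrices contract the $\ell_1$ norm, and $N_VG^{t_0}=0$. Thus $\|N_VP^I(m,\cdot)\|$ is at most the sum of the norms of the brackets, over all $I'$ and $m'$.

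Apply Lemma 7 to each bracket, omitting unreachable $m'$. Multiply by $\lfloor F^{t_0}(m)\rfloor_{h,V}$ and sum over $m$. For $V'=V$ or $V'=V+j$, the inclusion $\mathcal R_{h-1}(V')\subseteq\mathcal R_h(V)$ gives
$$\sum_m\lfloor F^{t_0}(m)\rfloor_{h,V}\,\lfloor P^{(t_0,c]}(m,m')\rfloor_{h-1,V'}\le\lfloor F^c(m')\rfloor_{h-1,V'}.$$
For the integral terms, bound $\lfloor F^{t_0}(m)\rfloor_{h,V}$ by the value of $F^{t_0}(m)$ at the point of integration, and set
$$\kappa^{I'}_{ij}=\sum_{m,m'}F^{t_0}(m)\,\gamma_{ij}\big(P^{(t_0,c]}(m,m'),P^{I'}(m',\cdot)\big).$$
Since $\mathcal Q_h(V)\subseteq\mathcal Q_H(\emptyset)$, we obtain
$$E_h(I,V)\le\sum_{I'}\Big[2E_{h-1}(I',V)+\sum_{j\in U\setminus V}E_{h-1}(I',V+j)+121k^3\int_{H,\emptyset}\kappa^{I'}\Big].$$
Consequently,
$$E_h\le(k+2)E_{h-1}+121k^3\sum_{I'\text{ at level }h-1}\int_{H,\emptyset}\kappa^{I'}.\tag{8}$$

**Step 2: averaging the integrals.** As a function on $\mathbb R^J$, $\kappa^{I'}_{ij}$ does not depend on $U$. We bound the four terms of $\gamma$ by Lemma 5:

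- For the first two, start from $m$ at time $t_0$ and take $Y=M_c$.
- For the third, start from $m'$ at time $c$ and take $Y=M_{c'}$.
- For the fourth, start from $m$ at time $t_0$ and take $Y=(M_c,M_{c'})$.

At every point of $\mathbb R^J$, this gives
$$\sum_{i<j}\kappa^{I'}_{ij}\le8q\varepsilon^2|I|.$$
Each pair $\{i,j\}$ lies in at most one $U$, and at most $k^H$ squares of $\mathcal Q_H(\emptyset)$ have these two directions. Every point $s$ of those squares has $\|s\|\le H+2$. Using (2), and the fact that each interval has at most $b$ children,
$$\sum_U\mathbb E\sum_{I'\text{ at level }h-1}\int_{H,\emptyset}\kappa^{I'}\le8k^He^{\lambda(H+2)}b\Lambda.\tag{9}$$

**Step 3: single steps.** Suppose that in state $m$ at step $\tau$, the algorithm pulls an arm with features $\phi$. At every point,
$$\|\partial_i\partial_jP^{\{\tau\}}(m,\cdot)\|\le\varepsilon^2|\phi_i\phi_j|\,\mathbb E|\xi^2-1|\le2\varepsilon^2|\phi_i\phi_j|.$$
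By (4), for every $V$,
$$\|N_VP^{\{\tau\}}(m,\cdot)\|\le\beta_\tau(m,U):=2\varepsilon^2\sum_{\{i,j\}\subseteq U}|\phi_i\phi_j|.$$
Each pair lies in at most one $U$, so $\sum_U\beta_\tau(m,U)\le\varepsilon^2$. Bound the minimum in $E_0$ by $F^{\tau-1}(\theta+\mathbf 1_V)(m)$, and bound the maximum over $V$ by a sum. Then (2) gives
$$\sum_U\mathbb EE_0\le(k+1)^He^{\lambda H}\varepsilon^2t.\tag{10}$$

**Step 4: conclusion.** Iterating (8) and using (9) and (10),
$$\sum_U\mathbb E\|N_\emptyset F^t\|\le1000(k+2)^{2H+3}e^{\lambda(H+2)}b\Lambda.$$
Finally,
$$F^t(\theta+\mathbf 1_U)-F^t(\theta)=N_\emptyset F^t+\sum_{j\in U}\int_0^1\partial_jF^t(\theta+ue_j)\,du.$$
Lemma 5 and Cauchy–Schwarz give $\sum_{j\in J}\|\partial_jF^t\|\le2\sqrt\Lambda$ everywhere. By (2), the last term therefore contributes at most $2\Delta e^\lambda\sqrt\Lambda$ after taking norms, summing over $U$ and averaging over $\theta$. □

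### 4.5 Proof of Theorem 2

We repeatedly use $2\le k\le T^{1/k}$ and $\ln T\le\sqrt k\,T^{1/\sqrt k}$.

First set all $g_j$ except $g_0$ to zero. The resulting problem can be simulated from an $r$-dimensional Lipschitz bandit, by dividing rewards by $k$ and adding Gaussian noise. The classical minimax lower bound $\Omega(T^{\frac{r+1}{r+2}})$ for that problem (Kleinberg, 2004; Kleinberg et al., 2008) gives
$$R^*_k(T,S)=\Omega\big(T^{\frac{r+1}{r+2}}/k\big)$$
for every $S$. This handles the first term of $\Psi$, which dominates when $S>T$. Since $\Psi\le2T$, it also proves the theorem for $k$ below any fixed constant, after enlarging $C$.

Now assume $S\le T$ and $k\ge c^2$, for a constant $c\ge6$ chosen below. Use the hard case with
$$n=\Big\lceil\big(T^{1+c/\sqrt k}S\big)^{\frac1{d+2}}\Big\rceil\le T,\qquad H=\lceil\sqrt k\rceil,\qquad b=\lceil T^{1/H}\rceil.$$
Then $e^\lambda=T^{O(1/k)}$, and
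$$1000(k+2)^{2H+3}e^{\lambda(H+2)}b=T^{O(1/\sqrt k)}.$$
Also, $\Lambda/n^d\le O(\log T)\,T^{-c/\sqrt k}$ for every $t\le T$. None of the implied constants depends on $c$.

Apply Proposition 1 with $\Delta=n^{d/2}$ and divide by $|\mathcal U|=n^d$. For a large enough $c$, every seed and every $t\le T$ satisfy
$$\mathbb E_{\theta,U}\|F^t(\theta+\mathbf 1_U)-F^t(\theta)\|\le\tfrac18.\tag{11}$$

Say that an arm $x$ *hits* $U$ if $\langle\phi(x),\mathbf 1_U\rangle>1/2$. In that case, $U$ contains at least two elements of the support of $\phi(x)$. Thus an arm hits at most $k^2$ members of $\mathcal U$.

Under $\mu_\theta$, the run is independent of $U$, so $x_t$ hits $U$ with probability at most $k^2/n^d\le k^2/\sqrt T\le1/8$. Given the seed, $x_t$ is a function of $M_{t-1}$. By (11), it hits $U$ with probability at most $1/4$ under $\mu_{\theta+\mathbf 1_U}$.

By Lemma 4, with probability at least $5/8$ the vector $\theta$ is flat and $x_t$ does not hit $U$. The mean of $x_t$ is then at most $5\varepsilon/8$, while the grid arm defining $U$ has mean at least $\varepsilon$. Therefore
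$$\mathbb E\big[R(T)\mathbf 1_{\theta\text{ flat}}\big]\ge\tfrac58\cdot\tfrac38\,\varepsilon T.$$
Some flat $\theta$ and some $U$ thus give an instance in $\mathcal F_k$ with
$$\mathbb ER(T)\ge\frac{T}{10k^2n}\ge T^{-O(1/\sqrt k)}\,T^{\frac{d+1}{d+2}}S^{-\frac1{d+2}}.$$
Combining the bounds for the two terms proves the theorem. □

## 5 A TIME–SPACE TRADEOFF FOR A DECISION PROBLEM

*Proof of Theorem 3.* For the lower bound, fix a large $k$ and assume $T\le n^2$. Put $l=\lfloor n/k^2\rfloor$, and let $\mathcal U$ consist of the $l^2$ progressions
$$\{a+j(kl+a'):0\le j<k\},\qquad a,a'\in[l].$$
The term with index $j$ always lies in $(jkl,(j+1)kl]$. So two members share at most one element, and we may take $\Delta=l$.

Use (1) with $J=[n]$, $\phi(i)=e_i$ and $\varepsilon=1/k$. The sign of an observation is a flip of a coin with $w_i=\Phi(\theta_i/k)-\frac12$, where $\Phi$ is the standard normal distribution function. An algorithm for the coin problem is therefore an $S$-bit algorithm in this model.

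Set $\lambda=16+(16/k)\ln(16n^2)$. As in Lemma 4, with probability at least $15/16$ every $k$-term progression has $\sum\theta_i\le k/8$. Recall that $z/3\le\Phi(z)-\frac12\le2z/5$ for $z\in[0,1]$. On this event, $\theta$ gives a negative instance and every $\theta+\mathbf 1_U$ gives a positive one. Correctness then forces the two final state laws to be at $\ell_1$ distance at least $2/3$, on average over the seed.

Proposition 1 with $H=\lceil\sqrt k\rceil$ and $b=\lceil n^{2/H}\rceil$ gives, for large $n$,
$$\frac58\le n^{O(1/\sqrt k)}\Big(\frac{\sqrt{TS}}n+\frac{TS}{n^2}\Big).$$
Hence $TS\ge n^{2-O(1/\sqrt k)}$.

For the upper bound, divide the pairs (first term, common difference) into squares of side $\Theta_k(S)$. The progressions in one square involve $O_k(S)$ coins. Estimate each bias within $1/(10k)$ using $O_k(\log n)$ flips, and store each estimate in $O_k(1)$ bits. Accept if some progression has estimated total above $1/5$. There are $O_k(n^2/S^2)$ squares, which gives the stated bound. □

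## 6 CONCLUSIONS

For additive Lipschitz rewards with many terms, resampling cannot replace memory. Up to a factor $T^{O(1/\sqrt k)}$, the best use of $S$ bits is to solve one tile at a time, and the regret falls from the $d$-dimensional rate to the $d/2$-dimensional rate as the memory grows. Proposition 1 requires only Gaussian observations and a family of hidden sets that pairwise share at most one element, so it may apply to other structured problems.

Two cases remain open. Our constants are not optimized, and the lower bound gives no separation for small $k$, such as $k=3$. We also do not determine the tradeoff for projections whose dimension differs from $d/2$.
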